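\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}

\title{Every $(n,m,d)$ Bell scenario beyond CHSH has an inequality\\
that no finite level of the NPA hierarchy proves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pakhunov and, independently, Chaturvedi showed that no single level of the
Navascu\'es--Pironio--Ac\'in hierarchy is exact on the whole doubly-tilted
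CHSH family. Each individual functional of the CHSH scenario nevertheless has
an exact level, by a theorem of Dritschel, Klep, McCullough and
Vol\v{c}i\v{c}. We prove that this property singles out CHSH among the
scenarios with $n\ge2$ parties, $m\ge2$ settings and $d\ge2$ outcomes. For
every $(n,m,d)\ne(2,2,2)$ we write down a Bell inequality with small integer
coefficients that is saturated by a deterministic strategy, holds for all
quantum strategies, and is violated at every level $k$, by at least a constant
times $k^{-6}$. For $n\ge3$ the violation has exact order $k^{-2}$. We also
give a bipartite inequality, with two settings for Alice and four for Bob,
whose maximal violation self-tests the singlet and whose quantum bound has no
sum-of-squares proof of any degree. Finally, for arbitrary numbers of settings
and outcomes per party, we determine the scenario algebras in which every
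positive element is a sum of hermitian squares. The bipartite examples rest on
one obstruction: Bob has two rare events, and no square in the algebra produces
the product of their probabilities. All proofs can be checked by hand.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

In the $(n,m,d)$ Bell scenario each of $n$ parties chooses among $m$
measurements with $d$ outcomes. A Bell functional $B$ has a local value
$c_L(B)$, a quantum value $c_Q(B)$, and a value $c_k(B)$ at each level $k$ of
the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy~\cite{NPA}. We take $c_Q$ in
the commuting-operator model, so that $c_k(B)$ decreases to $c_Q(B)$. For the
functionals constructed below it is attained in finite dimension, and the
choice of model plays no role. The hierarchy \emph{terminates} on $B$ if
$c_k(B)=c_Q(B)$ for some $k$. This happens exactly when the quantum bound has a
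sum-of-squares proof, the usual route to exact Tsirelson bounds and to
self-testing.

Answering a question of Gigena et al.~\cite{Gigena}, Pakhunov~\cite{Pak} and
Chaturvedi~\cite{Cha} proved that the level needed for the doubly-tilted CHSH
functionals diverges at the critical tilt. In these theorems the functional
changes with the level, and both papers distinguish them from the stronger
statement that one fixed functional defeats all levels. In the $(2,2,2)$
scenario the stronger statement is false~\cite{DKMV}. In some scenario it is
true, as Fanizza et al.~\cite{Fanizza} deduced from an undecidability theorem.
These results do not say in which scenarios one can count on termination. We
show that it is lost as soon as any of $n,m,d$ exceeds two.

\begin{theorem}[Main]\label{thm:main}
Let $n,m,d\ge2$. The NPA hierarchy terminates on every Bell functional of the
$(n,m,d)$ scenario if and only if $(n,m,d)=(2,2,2)$. In each of the other
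scenarios there are an explicit Bell functional $B$ with integer coefficients
and a constant $g>0$ such that
\[
c_L(B)=c_Q(B)=0,\qquad c_k(B)\ge g\,k^{-6}\quad\text{for all }k\ge1 .
\]
If $n\ge3$, then $B$ can be chosen with $c_k(B)=\Theta(k^{-2})$ as
$k\to\infty$.
\end{theorem}

The functionals are the negatives of~\eqref{eq:H232}, \eqref{eq:H223}
and~\eqref{eq:H322}. They have no quantum violation. The next theorem shows
that termination can also fail at a rigid, nonlocal optimum. Here and below,
for two $\pm1$-valued observables $A_0,A_1$ of Alice we write
\begin{equation}\label{eq:XT}
X=\tfrac12(A_0+A_1),\qquad T=\tfrac12(A_0-A_1),
\qquad\text{so that}\quad XT=-TX,\quad X^2+T^2=1 .
\end{equation}

\begin{theorem}[a self-test without a certificate]\label{thm:selftest}
Give Bob two $\pm1$-valued observables $B_0,B_1$ and two three-outcome
measurements with projections $C_1,C_2,C_3$ and $D_1,D_2,D_3$. Put
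$\mathrm{CHSH}=2(XB_0+TB_1)$ and
\[
W=\mathrm{CHSH}+T(C_1-C_2)+XC_3+X(D_1-D_2)+TD_3 .
\]
Then $c_L(W)=4$ and $c_Q(W)=3\sqrt2$. The quantum value is attained on two
qubits. Every optimal strategy has $\la\mathrm{CHSH}\ra=2\sqrt2$, so the
maximal violation self-tests the singlet. There is $g>0$ with
$c_k(W)\ge3\sqrt2+g\,k^{-4}$ for all $k\ge1$.
\end{theorem}

For polynomials of arbitrary degree in the measurement operators we can treat
all scenarios, including those in which the numbers of settings and outcomes
vary. Call a party \emph{active} if it has at least two measurements. Every
measurement is assumed to have at least two outcomes.

\begin{theorem}[scenario algebras]\label{thm:algebra}
Every positive element of the algebra of a finite Bell scenario is a sum of
hermitian squares if and only if either at most one party is active, or exactly
two parties are active and each of them has exactly two measurements, both
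binary.
\end{theorem}

\subsection{The external inputs}\label{sec:inputs}

The ``if'' halves of Theorems~\ref{thm:main} and~\ref{thm:algebra} follow from
two known results. Our contribution is the converse halves. An element of a
group algebra is \emph{positive} if it is positive semidefinite in every
unitary representation.
\begin{enumerate}
\item[(E1)] Every positive element of
$\mathbb C[\mathbb Z_2^{\ast2}\times\mathbb Z_2^{\ast2}]$ is a finite sum of
hermitian squares. Dritschel, Klep, McCullough and Vol\v{c}i\v{c}~\cite{DKMV}
derive this from the two-variable matrix Fej\'er--Riesz
theorem~\cite{Dritschel,DKMV}, answering a question in~\cite{MSZ}.
\item[(E2)] The same holds for the group algebra of a free product of finitely
many finite cyclic groups~\cite{JKM}; see also~\cite{NT}.
\end{enumerate}
To pass from $\la\mathrm{CHSH}\ra=2\sqrt2$ to a self-test of the singlet we use
the rigidity of CHSH~\cite{PR}. None of these inputs enters a lower bound on
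$c_k$.

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{Leading forms} (Section~\ref{sec:obstruction}). We evaluate a
  level-$k$ certificate on a trigonometric family of strategies and rescale by
  powers of $k$. If the error of the certificate decays too fast, the leading
  Taylor form of the Bell gap is a sum of squares. A symmetry of the family
  restricts which monomials these squares may contain.
\item \textbf{A prototype} (Section~\ref{sec:proto}). A polynomial inequality
  that is quadratic in a conditional probability of Bob is valid and fails this
  test.
\item \textbf{Two parties} (Section~\ref{sec:two}). One more setting, or one
  more outcome, lets Alice produce the quadratic term as a Schur complement.
  This gives linear inequalities in $(2,3,2)$ and $(2,2,3)$.
\item \textbf{Three parties} (Section~\ref{sec:three}). A Hardy-type inequality
  in $(3,2,2)$ has a Choi--Lam sextic as its leading form. A kernel argument
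  gives the matching upper bound.
\item \textbf{The self-test} (Section~\ref{sec:selftest}). Two outcomes that
  never occur at the optimum create the same obstruction at the Tsirelson
  point.
\item \textbf{Assembly} (Section~\ref{sec:assembly}). Every $(n,m,d)$ scenario
  beyond CHSH contains one of the three minimal ones.
\end{enumerate}

\subsection{Relation to prior work}

The closest method is Chaturvedi's~\cite{Cha}. He evaluates certificates of a
fixed level on two-qubit strategies, lets the tilt approach its critical value,
and obtains the Motzkin polynomial, which also appears in~\cite{Pak2}. We keep
the functional fixed and let the level grow. Obstructing sums of squares through
a lowest-order form is classical; Scheiderer~\cite{Scheiderer} uses it for
varieties of dimension at least three. Degree lower bounds from polynomial
inequalities go back to Stengle~\cite{Stengle}. Our parity restriction is a
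noncommutative use of the fact that $pq$ does not lie in the quadratic module
generated by $p$ and $q$. Baldi and Slot~\cite{BS} exploit the same fact on the
square. The main work below is to realize these obstructions by linear Bell
functionals in the smallest scenarios, and to prove those functionals valid in
every dimension.

\section{Setup}\label{sec:setup}

\subsection{Levels and certificates}

The algebra $\cA$ of a scenario is the universal unital $\ast$-algebra with one
projection for each outcome of each measurement. The projections of a
measurement are orthogonal and sum to $1$, and projections of different parties
commute. It is the group algebra of a direct product of free products of finite
cyclic groups. A \emph{Bell functional} is a real linear combination of products
containing at most one projection from each party. We write $H\succeq0$ if $H$
is positive in every representation, and $c_Q(B)$ is the least $\lambda$ with
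$\lambda-B\succeq0$.

Let $\Sigma_k$ be the cone of finite sums $\sum_jf_j^\ast f_j$ in which each
$f_j$ has degree at most $k$ in the projections. For hermitian $H\in\cA$ put
\[
\delta_k(H)=\inf\{\delta\in\mathbb R:H+\delta\in\Sigma_k\}.
\]
The canonical trace of the group algebra is strictly feasible for the level-$k$
moment program. By semidefinite duality, therefore,
\begin{equation}\label{eq:dual}
c_k(B)=\lambda+\delta_k(\lambda-B)\qquad\text{for every }\lambda\in\mathbb R,
\end{equation}
and the infimum is attained. (If $B$ has degree above $2k$, both sides are
$+\infty$.)

One scenario \emph{contains} another if it arises from it by adding parties,
measurements or outcomes.

\begin{lemma}[enlarging the scenario]\label{lem:lift}
If the scenario of $\cA'$ contains that of $\cA$, there is a unital
$\ast$-homomorphism $\iota:\cA\to\cA'$ that preserves positivity and every
$\delta_k$. It maps a Bell functional to one with the same $c_L$, $c_Q$ and
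$c_k$, and it keeps integer coefficients integer.
\end{lemma}

\begin{proof}
Let $\iota$ merge the new outcomes of each old measurement with its last old
outcome. Define $\varrho:\cA'\to\cA$ by sending those new outcomes to $0$ and
making each new measurement deterministic. Both maps are unital
$\ast$-homomorphisms that respect the parties and do not raise degrees, and
$\varrho\iota=\mathrm{id}$. So representations, deterministic strategies and
level-$k$ certificates transfer in both directions.
\end{proof}

\subsection{Two operator inequalities}

Write $\tau_-=\max(0,-\tau)$, and use the same notation for self-adjoint
operators.

\begin{lemma}[anticommuting pairs]\label{lem:anti}
Let $X,T$ be self-adjoint with $XT=-TX$ and $X^2+T^2=1$, and let $Z$ be a
self-adjoint contraction commuting with both. Let $\varphi\ge0$ be continuous on
$\operatorname{spec}T\cup\operatorname{spec}(-T)$, with
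$\varphi(\tau)\varphi(-\tau)\ge1-\tau^2$ there. Then $XZ\preceq\varphi(T)$. In
particular
\begin{equation}\label{eq:kink}
1-XZ\succeq T_-^2 .
\end{equation}
\end{lemma}

\begin{proof}
By adding a small constant to $\varphi$ we may assume $\varphi>0$. The
self-adjoint operator $Y=XZ$ anticommutes with $T$, and $Y^2\preceq1-T^2$. Put
$e(\tau)=(\varphi(\tau)\varphi(-\tau))^{-1/2}$. This function is even, so $e(T)$
commutes with $Y$, and
$\varphi(T)^{-1/2}Y\varphi(T)^{-1/2}=Ye(T)$. The square of this operator is at
most $(1-T^2)e(T)^2\preceq1$. Hence $Y\preceq\varphi(T)$. For~\eqref{eq:kink}
take $\varphi(\tau)=1-\tau_-^2$.
\end{proof}

For two projections $M,R$ of Bob we always write
\[
Q=1-M,\qquad F=QRQ,\qquad\text{so that}\quad0\preceq F\preceq Q .
\]
The next lemma computes a Schur complement, or shorted operator~\cite{AT}.

\begin{lemma}[Schur complement]\label{lem:schur}
If $a>0$ and $a+b>0$, then $\displaystyle aM+bR\succeq\frac{ab\,F}{a+b-bF}$.
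In particular
\begin{equation}\label{eq:S}
4M+2R\succeq S:=\frac{4F}{3-F},\qquad 4M-R\succeq S':=-\frac{4F}{3+F}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $G=a+bR$ is positive and invertible, with
$G^{-1}=(a+b-bR)/(a(a+b))$. Let $K$ be the inverse of $QG^{-1}Q$ on the range
of $Q$, extended by zero, so that $K=a(a+b)\,Q/(a+b-bF)$. Then
$G^{-1/2}KG^{-1/2}$ is an orthogonal projection, and hence $G\succeq K$.
Subtract $aQ$ from both sides.
\end{proof}

\section{The obstruction}\label{sec:obstruction}

\subsection{Leading forms}

\begin{definition}[test families]\label{def:family}
A \emph{test family} is a map $\theta\mapsto(\pi_\theta,\psi_\theta)$,
$\theta\in\mathbb R^r$, where $\pi_\theta$ is a representation of $\cA$ on a
fixed finite-dimensional Hilbert space $\cH$, and $\psi_\theta\in\cH$ need not
be normalized. The entries of $\psi_\theta$ and of the represented projections
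must be trigonometric polynomials. We write
$\la a\ra_\theta=\la\psi_\theta,\pi_\theta(a)\psi_\theta\ra$. Each parameter
$\theta_i$ has an integer \emph{weight} $w_i\ge1$. The \emph{leading form} of a
function is the nonzero part of least weight in its Taylor series at $0$.

A \emph{split} family has two distinguished parameters $u,v$ and two mutually
orthogonal subspaces $\cH_u,\cH_v$ with the following property. Replacing $u$ by
$-u$ turns $(\pi,\psi)$ into $(J_u\pi J_u,J_u\psi)$, where $J_u$ is $-1$ on
$\cH_u$ and $+1$ on $\cH_u^\perp$, and likewise for $v$.

A real polynomial in $\theta$ is \emph{admissible} if it is weighted homogeneous
and, for a split family, contains no monomial that is odd in both $u$ and $v$.
\end{definition}

\begin{theorem}[leading-form criterion]\label{thm:leading}
Let $H\in\cA$ be hermitian. Suppose that along a test family $\la H\ra_\theta$
has leading form $h$ of weight $2D$, and that $\|\psi_\theta\|^2$ has no Taylor
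terms of weight below $2D_0$, where $0\le D_0<D$. If $h$ is not a sum of squares
of admissible polynomials, then there is $g>0$ such that
\[
\delta_k(H)\ge g\,k^{-2(D-D_0)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Suppose there is no such $g$. Then there is a sequence of pairs $(k,\delta)$
with $\delta\ge0$, $H+\delta\in\Sigma_k$ and $k^{2(D-D_0)}\delta\to0$. The cones
$\Sigma_k$ increase with $k$, so by raising the levels slowly enough we may also
assume $k\to\infty$. All limits are taken along this sequence, and $C$ denotes
constants that do not depend on $(k,\delta)$.

\emph{Rescaling.} Write $H+\delta=\sum_jf_j^\ast f_j$ with $\deg f_j\le k$. For
$y\in\mathbb R^r$ put $\theta_i=y_i/k^{w_i}$ and
\[
G_k(y)=k^D\,\bigl(\pi_\theta(f_j)\psi_\theta\bigr)_j\in\textstyle\bigoplus_j\cH .
\]
As a function of $\theta$ this is a trigonometric polynomial of degree at most
$Ck$. As a function of $y$ it therefore has all its frequencies in a fixed cube
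$[-C,C]^r$. Moreover
\begin{equation}\label{eq:norm}
\|G_k(y)\|^2=k^{2D}\la H\ra_\theta
+\bigl(k^{2(D-D_0)}\delta\bigr)\,k^{2D_0}\|\psi_\theta\|^2 .
\end{equation}
Each Taylor coefficient of the right side at $y=0$ converges to the
corresponding coefficient of $h(y)$.

\emph{Uniform bounds.} A trigonometric polynomial without Taylor terms of weight
below $\ell$ is bounded on all of $\mathbb R^r$ by a constant times
$(\max_i|\theta_i|^{1/w_i})^\ell$. So~\eqref{eq:norm} gives
$\|G_k(y)\|\le C(1+|y|)^D$ for all $y$. Fix a Schwartz function $\rho$ whose
Fourier transform equals $1$ on the cube of frequencies. Then $G_k=G_k\ast\rho$,
and hence
\[
\partial^\alpha G_k(0)=\int G_k(-y)\,\partial^\alpha\rho(y)\,dy .
\]
Thus, for each multi-index $\alpha$, the Taylor coefficient $a_{k,\alpha}$ of
$G_k$ at $0$ has norm bounded along the sequence.

\emph{The limit.} On a diagonal subsequence all the limits
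$\Gamma_{\alpha\beta}=\lim\operatorname{Re}\la a_{k,\alpha},a_{k,\beta}\ra$
exist. The kernel $\Gamma$ is positive semidefinite, and
\[
\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\,y^{\alpha+\beta}=h(y)
\]
as formal power series. Let $\ell$ be the least weight of an $\alpha$ with
$\Gamma_{\alpha\alpha}\ne0$. The rows and columns of smaller weight vanish. The
block of weight $\ell$ contributes a nonzero sum of squares of polynomials of
weight $\ell$, and all other terms have weight above $2\ell$. So $\ell=D$, and
$h$ equals this sum of squares.

For a split family, the components of $a_{k,\alpha}$ lie in $\cH_u$ when
$\alpha$ is odd in $u$, and in $\cH_v$ when $\alpha$ is odd in $v$. If $\alpha$
is odd in both, then $a_{k,\alpha}=0$, and that monomial is absent from the
polynomials being squared. They are therefore admissible, a contradiction.
\end{proof}

In all our split families, $u$ and $v$ have weight $1$, while $t$ and, when it
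is present, $\eps$ have weight $2$.

\begin{corollary}[indefinite forms]\label{cor:split}
Let $\Omega(t,p,q)$ be a real quadratic form that takes a negative value, and
let $H$ be hermitian.
\begin{enumerate}
\item If $\la H\ra$ has leading form $\Omega(t,u^2,v^2)$ along a split family
  with parameters $(t,u,v)$, then $\delta_k(H)\ge gk^{-4}$ for some $g>0$ and
  all $k$.
\item If $\la H\ra$ has leading form
  $\eps^2\bigl(a\eps^2+\Omega(t,u^2,v^2)\bigr)$, $a\in\mathbb R$, along a split
  family with parameters $(t,u,v,\eps)$ whose vector $\psi$ vanishes at the
  origin, then $\delta_k(H)\ge gk^{-6}$ for some $g>0$ and all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The monomials of weight $2$ are $t,u^2,v^2,uv$, and $uv$ is not admissible.
A sum of admissible squares would therefore make $\Omega$ positive semidefinite.
Apply Theorem~\ref{thm:leading} with $D=2$, $D_0=0$.

(2) In a sum of admissible squares equal to this leading form, each squared
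polynomial vanishes at $\eps=0$ and is divisible by $\eps$. Dividing by $\eps^2$
and setting $\eps=0$ gives the contradiction of (1). Apply
Theorem~\ref{thm:leading} with $D=4$, $D_0=1$.
\end{proof}

\subsection{The prototype}\label{sec:proto}

The following operators are used here and in Section~\ref{sec:two}. On a qubit
of Alice with basis $|0\ra,|1\ra$ put
\[
X_t=\cos t\;\sigma_x,\qquad T_t=\sin t\;\sigma_z .
\]
Bob's space has an orthonormal basis $\beta_0,\beta_1,\chi_0,\chi_1$. Let $M$
project onto the span of $\chi_0,\chi_1$, and let $R$ project onto the span of
\begin{equation}\label{eq:R}
\sin3u\;\beta_0+\cos3u\;\chi_0\qquad\text{and}\qquad
\sin3v\;\beta_1+\cos3v\;\chi_1 .
\end{equation}
Let $\cH_u$ and $\cH_v$ be Alice's whole space tensored with $\chi_0$ and
$\chi_1$ respectively. Then $M$ and $R$ transform under $u\mapsto-u$ and
$v\mapsto-v$ as Definition~\ref{def:family} requires.

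\begin{proposition}[the prototype]\label{prop:proto}
Let Alice have two binary measurements. Let Bob have either three binary
measurements, given by projections $M,R$ and an involution $Z$, or a binary
measurement given by $R$ and a ternary one $(Q^+,Q^-,M)$, in which case
$Z:=Q^+-Q^-$. Then
\[
H_0=1-XZ+F^2+2TF
\]
is positive and is not a sum of hermitian squares.
\end{proposition}

\begin{proof}
For $f\ge0$ we have $f^2+2\tau f\ge-\tau_-^2$. Since $F\succeq0$ commutes with
$T$, it follows that $F^2+2TF\succeq-T_-^2$. Adding~\eqref{eq:kink} gives
$H_0\succeq0$.

For the test family take $A_0=X_t+T_t$ and $A_1=X_t-T_t$. Let $Z$ exchange
$\beta_0$ and $\beta_1$, and let it act on $\chi_0,\chi_1$ as $1$ in the binary
case and as $0$ in the ternary case. With $\psi=|0\ra\beta_0+|1\ra\beta_1$ the
family is split, and
\[
\la H_0\ra=2(1-\cos t)+\sin^43u+\sin^43v+2\sin t\,(\sin^23u-\sin^23v).
\]
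The leading form is $\Omega(t,u^2,v^2)$ with
$\Omega=t^2+18t(p-q)+81(p^2+q^2)$. Since $\Omega(18,-1,1)=-162$,
Corollary~\ref{cor:split}(1) applies.
\end{proof}

\section{Two parties: from the prototype to Bell inequalities}\label{sec:two}

The prototype is not a Bell functional, because it contains $F$ and $F^2$.
Lemma~\ref{lem:schur} supplies both terms from operators that are linear in $M$
and $R$: the difference $S-S'$ is of first order in $F$, and the sum $S+S'$ is of
second order.

\subsection{The two inequalities}

In the $(2,3,2)$ scenario, let Alice's measurements be given by projections
$P_1,P_2,P_3$, and Bob's by projections $M,R$ and an involution $Z$. Define
\begin{equation}\label{eq:H232}
H_{232}=1-M+(P_1+P_2)(5M+2R)+P_3(4M-R)-(P_1-P_2)Z .
\end{equation}

In the $(2,2,3)$ scenario, let Alice's measurement $x\in\{0,1\}$ have
projections $A_x^+,A_x^-,A_x^\varnothing$. Let Bob's first measurement have
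projections $Q^+,Q^-,M$, and let $R$ be one projection of his second. Define
\begin{equation}\label{eq:H223}
\begin{split}
H_{223}={}&(A_0^++A_1^-)(4M+2R)+(A_0^-+A_1^+)(4M-R)\\
&+\sum_{x=0}^1\Bigl(3A_x^+Q^-+3A_x^-Q^++5A_x^\varnothing(1-M)\Bigr).
\end{split}
\end{equation}

\begin{theorem}[two parties]\label{thm:two}
Each $H\in\{H_{232},H_{223}\}$ is positive, vanishes on a deterministic strategy,
and satisfies $\delta_k(H)\ge gk^{-6}$ for some $g>0$ and all $k$.
\end{theorem}

Both operators vanish if $M=1$ and Alice answers $P_1=P_2=P_3=0$, respectively
$\varnothing$. We prove the other two claims in turn.

\subsection{Positivity}

\begin{proof}[Proof that $H_{232}\succeq0$]
Put $A_0=2P_1-1$ and $A_1=1-2P_2$, so that $X=P_1-P_2$ and $1+T=P_1+P_2$. Since
$S'\preceq0$ commutes with $P_3$, the bound~\eqref{eq:S} gives
$P_3(4M-R)\succeq P_3S'\succeq S'$. Together with~\eqref{eq:kink} this yields
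\[
H_{232}\succeq E(T),\qquad E(\tau):=\tau_-^2-M+(1+\tau)(5M+2R)+S' .
\]
As $T$ commutes with $M$ and $R$, the spectral theorem reduces the claim to
$E(\tau)\succeq0$ for each number $\tau\in[-1,1]$. For $\tau\ge0$ we have
$E(\tau)\succeq E(0)$. So let $\tau=-s$ with $0\le s\le1$. Then
\[
E(-s)=s^2Q+(1-s)\bigl((4-s)M+2R\bigr)+S'\;\succeq\;Q\,e(s,F)
\]
by Lemma~\ref{lem:schur}, where
\[
e(s,f)=s^2+\frac{2(1-s)(4-s)f}{6-s-2f}-\frac{4f}{3+f}.
\]
With $a=s(1-f)$ and $b=f(1-s)$ one has the identity (Appendix~\ref{app:verif})
\begin{equation}\label{eq:identity}
(6-s-2f)(3+f)\,e(s,f)=(18-3s)a^2-26ab+4(4-s)b^2+s^2(16-7s)f(1-f).
\end{equation}
For $s,f\in[0,1]$ the right side is at least $15a^2-26ab+12b^2$, which is
nonnegative because $13^2<15\cdot12$.
\end{proof}

\begin{proof}[Proof that $H_{223}\succeq0$]
We lower the operator in two steps. First replace $4M+2R$ by $S$ and $4M-R$ by
$S'$, using~\eqref{eq:S}. The coefficients of $A_0^-$ and $A_1^-$ are now
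$S'+3Q^+$ and $S+3Q^+$. Both are at most $5Q$, since $S'\preceq0$ and
$S\preceq2Q$. So, second, we may replace the coefficient $5Q$ of
$A_x^\varnothing$ by that of $A_x^-$. This merges the outcomes $\varnothing$ and
$-$. With $A_x=2A_x^+-1$ and $Z=Q^+-Q^-$ we obtain
\[
H_{223}\succeq(1+T)S+(1-T)S'+3(Q-XZ)=\frac{8F^2+24TF}{9-F^2}+3(Q-XZ).
\]
For $0\le f\le1$ we have $8f^2+24\tau f\ge-18\tau_-^2$ and $9-f^2\ge8$. So the
fraction is at least $-\frac94T_-^2Q$. By~\eqref{eq:kink} on the range of $Q$,
the last term is at least $3T_-^2Q$.
\end{proof}

\subsection{The test families}

The two bounds in~\eqref{eq:S} are nearly attained on different vectors of Bob.
We arrange for two almost equal projections of Alice to prepare both.

Keep $X_t,T_t,M,R$ from Section~\ref{sec:proto}. Put
$\Pi_0^\pm=\frac12\bigl(1\pm(X_t+T_t)\bigr)$ and
$\Pi_1^\pm=\frac12\bigl(1\pm(X_t-T_t)\bigr)$. These projections satisfy
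\[
\Pi_0^++\Pi_1^-=1+T_t,\qquad \Pi_0^-+\Pi_1^+=1-T_t,\qquad
\Pi_0^+-\Pi_1^-=X_t .
\]
Let $b_j(\vartheta)=\cos\vartheta\,\beta_j+\sin\vartheta\,\chi_j$ and
\[
\Phi_\pm=|0\ra\,b_0(\pm u)+|1\ra\,b_1(\pm v),\qquad
\xi:=Q\Phi_\pm=\cos u\,|0\ra\beta_0+\cos v\,|1\ra\beta_1 .
\]
The expectation of $M$ in $b_0(\pm u)$ is $\sin^2u$. By~\eqref{eq:R}, that of
$R$ is $\sin^22u$ in $b_0(-u)$ and $\sin^24u$ in $b_0(u)$. The same holds for
$b_1$ with $v$ in place of $u$. We shall meet the combination
\begin{equation}\label{eq:kappa}
\kappa(u)=8\sin^2u+2\sin^22u-\sin^24u=72u^4+O(u^6).
\end{equation}

Give Alice a second qubit with basis $e_0,e_1$. For $x\in\{0,1\}$ let $N_x$
project onto $n_x=\cos\eps\,e_0+(-1)^x\sin\eps\,e_1$. Given two vectors
$\Psi_0,\Psi_1$ of the first qubit and Bob with $Q\Psi_0=Q\Psi_1=\xi$, set
\[
\psi=\sin\eps\;e_0\otimes\frac{\Psi_0+\Psi_1}2
+\cos\eps\;e_1\otimes\frac{\Psi_0-\Psi_1}2 .
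\]
Then
\begin{equation}\label{eq:steer}
N_x\psi=\sin\eps\cos\eps\;n_x\otimes\Psi_x,\qquad
Q\psi=\sin\eps\;e_0\otimes\xi .
\end{equation}
In both applications $\Psi_0=\Psi_1$ at $u=v=0$, so $\psi$ vanishes at the
origin. Apart from $R$, everything depends on $u$ only through $b_0(\pm u)$, and
$J_u$ exchanges these two vectors while fixing $b_1(\pm v)$. The same holds for
$v$, and the remaining operators commute with $J_u$ and $J_v$. Both families are
therefore split.

\begin{proof}[Proof of the lower bound for $H_{232}$]
Take
\[
P_1=N_0\otimes\Pi_0^+,\quad P_2=N_0\otimes\Pi_1^-,\quad P_3=N_1\otimes1,
\qquad\Psi_0=\Phi_-,\quad\Psi_1=\Phi_+ .
\]
Let $Z=1-|z\ra\la z|$ with $z=b_0(-u)-b_1(-v)$. This is the reflection that
exchanges $b_0(-u)$ and $b_1(-v)$, so $(\sigma_x\otimes Z)\Phi_-=\Phi_-$.
By~\eqref{eq:steer},
$\la H_{232}\ra=\sin^4\eps\,\|\xi\|^2+\sin^2\eps\cos^2\eps\;V$, where
\begin{align*}
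V&=\|\xi\|^2+\bigl\la\Phi_-,\bigl((1+T_t)(5M+2R)-X_tZ\bigr)\Phi_-\bigr\ra
+\la\Phi_+,(4M-R)\Phi_+\ra\\
&=2(1-\cos t)+\kappa(u)+\kappa(v)
+\sin t\,\bigl(5\sin^2u+2\sin^22u-5\sin^2v-2\sin^22v\bigr).
\end{align*}
The leading form of $\la H_{232}\ra$ is thus
$\eps^2\bigl(2\eps^2+\Omega(t,u^2,v^2)\bigr)$ with
\[
\Omega=t^2+13\,t(p-q)+72(p^2+q^2).
\]
Since $\Omega(13,-1,1)=-25$, Corollary~\ref{cor:split}(2) applies.
\end{proof}

\begin{proof}[Proof of the lower bound for $H_{223}$]
Take $A_x^\pm=N_x\otimes\Pi_x^\pm$ and $A_x^\varnothing=(1-N_x)\otimes1$. Let
$Q^\pm$ project onto $(\beta_0\pm\beta_1)/\sqrt2$, write $Z=Q^+-Q^-$, and let
Bob's second measurement be $(R,1-R,0)$. Put
\[
\Psi_0=\Pi_0^+\Phi_-+\Pi_0^-\Phi_+,\qquad
\Psi_1=\Pi_1^-\Phi_-+\Pi_1^+\Phi_+ .
\]
By~\eqref{eq:steer}, $\la A_x^\varnothing Q\ra=\sin^4\eps\,\|\xi\|^2$ and
$\la H_{223}\ra=10\sin^4\eps\,\|\xi\|^2+\sin^2\eps\cos^2\eps\;V$, where
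\begin{align*}
V&=\la\Phi_-,(1+T_t)(4M+2R)\Phi_-\ra+\la\Phi_+,(1-T_t)(4M-R)\Phi_+\ra
+3\la\xi,(1-X_tZ)\xi\ra\\
&=\kappa(u)+\kappa(v)
+\sin t\,\bigl(2\sin^22u+\sin^24u-2\sin^22v-\sin^24v\bigr)\\
&\qquad+3(\cos u-\cos v)^2+6(1-\cos t)\cos u\cos v .
\end{align*}
The leading form is $\eps^2\bigl(20\eps^2+\Omega(t,u^2,v^2)\bigr)$ with
\[
\Omega=3t^2+24\,t(p-q)+72(p^2+q^2)+\tfrac34(p-q)^2 .
\]
Since $\Omega(8,-1,1)=-45$, Corollary~\ref{cor:split}(2) applies. This finishes
the proof of Theorem~\ref{thm:two}.
\end{proof}

\section{Three parties: the exact rate}\label{sec:three}

In the $(3,2,2)$ scenario, call the outcomes of a party's first measurement
$0,1$ and those of the second $0',1'$. Let $[abc]$ be the product of the
projections for outcome $a$ of the first party, $b$ of the second and $c$ of the
third. Summing over the three cyclic shifts of the parties, define
\begin{equation}\label{eq:H322}
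H_{322}=9U-[000],\qquad
U=[111]+[1'1'1']+\sum_{\mathrm{cyc}}\bigl([0'00]+[110]+[11'0]\bigr).
\end{equation}

\begin{theorem}[three parties]\label{thm:three}
$H_{322}$ is positive, vanishes on a deterministic strategy, and satisfies
$\delta_k(H_{322})\ge gk^{-2}$ for some $g>0$ and all $k$.
\end{theorem}

\begin{proof}
The deterministic strategy with outcomes $100$ and $1'0'0'$ triggers none of the
twelve events in~\eqref{eq:H322}.

\emph{Positivity.} By Jordan's lemma, each irreducible representation is
contained in one on three qubits in which party $i$ measures in the bases
$|0\ra,|1\ra$ and
\[
|0'\ra=c_i|0\ra+s_i|1\ra,\quad|1'\ra=c_i|1\ra-s_i|0\ra,\qquad
c_i=\cos\theta_i,\quad s_i=\sin\theta_i .
\]
Indices are taken modulo $3$. For a vector $\psi$, let $\xi$ and $\omega$ be its
amplitudes on $|000\ra$ and $|111\ra$. Let $\eta_i$ be the amplitude with a $1$
only at position $i$, and $\beta_i$ the one with a $1$ exactly at positions $i$
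and $i+1$. Then
\[
\la U\ra=|\omega|^2+|\zeta|^2+\sum_i\bigl(|\alpha_i|^2+|\beta_i|^2+|\gamma_i|^2\bigr),
\]
where
\[
\alpha_i=c_i\xi+s_i\eta_i,\qquad\gamma_i=c_{i+1}\beta_i-s_{i+1}\eta_i,\qquad
\zeta=c_1c_2c_3\,\omega-s_1s_2s_3\,\xi-\sum_ic_is_{i+2}\gamma_i .
\]
Choose $j$ so that $\sigma=s_j^2$ is least. Then
$|c_j\xi|\le|\alpha_j|+|s_{j+1}\eta_j|\le|\alpha_j|+|\beta_j|+|\gamma_j|$, and so
\[
(1-\sigma)|\xi|^2\le3\la U\ra .
\]
Also $c_1^2c_2^2c_3^2+\sum_ic_i^2s_{i+2}^2=1-s_1^2s_2^2s_3^2\le1$. Solving the
formula for $\zeta$ for $s_1s_2s_3\xi$ and applying Cauchy--Schwarz gives
\[
\sigma^3|\xi|^2\le2\la U\ra .
\]
The first bound for $\sigma\le\frac23$, and the second for $\sigma>\frac23$, show
that $|\xi|^2\le9\la U\ra$.

\emph{The lower bound.} Use the same measurements as a test family, with all
weights equal to $1$ and no splitting. Take $\xi=s_1s_2s_3$,
$\eta_i=-c_is_{i+1}s_{i+2}$ and $\beta_i=\omega=0$. Then $\alpha_i=0$ and
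$\gamma_i=c_is_{i+1}^2s_{i+2}$, while $\zeta$ and $\|\psi\|^2$ are
$O(|\theta|^4)$. The leading form of $\la H_{322}\ra$ is
\[
h=9\bigl(\theta_1^4\theta_2^2+\theta_2^4\theta_3^2+\theta_3^4\theta_1^2\bigr)
-\theta_1^2\theta_2^2\theta_3^2 .
\]
The argument of Choi and Lam~\cite{CL} shows that $h$ is not a sum of squares of
cubic forms. Since $\theta_i^6$ is absent from $h$, no cubic could contain
$\theta_i^3$. Since $\theta_i^2\theta_{i+1}^4$ is absent, none could then contain
$\theta_i\theta_{i+1}^2$. The remaining monomials are $\theta_i^2\theta_{i+1}$ and
$\theta_1\theta_2\theta_3$. Only the square of the last one gives
$\theta_1^2\theta_2^2\theta_3^2$, whose coefficient would thus be nonnegative.
Apply Theorem~\ref{thm:leading} with $D=3$, $D_0=2$.
\end{proof}

No functional of this scenario converges more slowly. The proof is the usual
kernel argument for trigonometric polynomials (see, e.g.,~\cite{BR}), written
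for the dihedral group.

\begin{proposition}[upper bound]\label{prop:upper}
If $H$ is a positive element of the algebra of an $(n,2,2)$ scenario, then
$\delta_k(H)\le Ck^{-2}$ for some $C$ and all large $k$.
\end{proposition}

\begin{proof}
Write $H=\sum_zH_z\,z$ over the group $G=(\mathbb Z_2^{\ast2})^n$. The kernel
$(H_{x^{-1}y})_{x,y\in G}$ is the matrix of $H$ in the right regular
representation, so it is positive semidefinite. Let $N=\lfloor k/n\rfloor$, and
let $\phi\in\ell^2(G)$ be the unit vector proportional to
$\prod_i\max(0,N-|x_i|)$, where $|x_i|$ is the word length of the $i$-th
component. Then
\[
\tilde H:=\sum_{x,y}\phi(x)\phi(y)H_{x^{-1}y}\;x^{-1}y=\sum_zm_zH_z\,z\in\Sigma_k,
\qquad m_z=\sum_x\phi(x)\phi(xz).
\]
The group $\mathbb Z_2^{\ast2}$ has two elements of each positive length. Before
normalization, $\phi$ therefore has squared norm of order $N^{3n}$. A fixed
right translation changes it by $O(N^{n-1})$ at $O(N^n)$ points. Hence
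$1-m_z=\frac12\|\phi-\phi(\,\cdot\,z)\|^2=O(k^{-2})$ for each $z$ in the support
of $H$. The hermitian element $H-\tilde H=\sum_za_zz$ thus has fixed finite
support and coefficients $O(k^{-2})$. Each $2|a_z|+a_zz+\bar a_zz^{-1}$ is a
hermitian square of bounded degree. So $H+\sum_z|a_z|\in\Sigma_k$ for large $k$.
\end{proof}

\section{The self-test}\label{sec:selftest}

\begin{proof}[Proof of Theorem~\ref{thm:selftest}]
\emph{The local value.} In a deterministic strategy one of $X,T$ is $0$ and the
other is $\pm1$. So $W\le2+1+1$, with equality for $X=B_0=C_3=D_1=1$.

\emph{The quantum bound.} It suffices to treat irreducible representations. The
elements $X^2$ and $T^2$ are central, so they act as scalars $a^2$ and $b^2$ with
$a,b\ge0$ and $a^2+b^2=1$. The relabelling $A_1\mapsto-A_1$,
$B_0\leftrightarrow B_1$, $C\leftrightarrow D$ exchanges $X$ and $T$ and fixes
$W$. We may therefore assume $a\ge b$.

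Let $\Lambda$ be the function of $X$ that equals $a$ where $X=a$ and $b^2/a$
where $X=-a$. Then $\Lambda\succeq X$. Lemma~\ref{lem:anti}, with the roles of
$X$ and $T$ exchanged, gives $\Lambda\succeq\pm T$. So the terms of $W$
containing $C$ sum to at most $\Lambda$. The terms containing $D$ sum to at most
$a$, and $2XB_0\preceq2a$. Hence
\[
3\sqrt2-W\succeq(3\sqrt2-3a-\Lambda)-2TB_1 .
\]
The bracket is a function of $X$ with the two positive values
$\mu_+=3\sqrt2-4a$ and $\mu_-=3\sqrt2-2a-1/a$, and
\begin{equation}\label{eq:cube}
\mu_+\mu_--4b^2=\frac{3\sqrt2}a\,(\sqrt2\,a-1)^3\ge0 .
\end{equation}
Lemma~\ref{lem:anti} now gives $W\preceq3\sqrt2$. The family below attains this
value.

\emph{Rigidity.} If $a>b$, the inequality in~\eqref{eq:cube} is strict. It then
survives a small decrease of $\mu_+$ and $\mu_-$, so the representation has no
optimal state. If $a=b=1/\sqrt2$, the $C$-terms and the $D$-terms are each at
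most $1/\sqrt2$, so an optimal state has $\la\mathrm{CHSH}\ra=2\sqrt2$. This
covers the pure optimal states of the universal $C^\ast$-algebra of the
scenario. The optimal states form a closed face of its state space, so the
Krein--Milman theorem extends the conclusion to all of them.

\emph{The test family.} Let $X=a\sigma_z$ and $T=b\sigma_x$ with
$a=\cos(\frac\pi4+t)$ and $b=\sin(\frac\pi4+t)$. Bob's space is
$\mathbb C^2\oplus\mathbb C\chi_0\oplus\mathbb C\chi_1$, the state is
$(|00\ra+|11\ra)/\sqrt2$, and $B_0=\sigma_z\oplus1\oplus1$,
$B_1=\sigma_x\oplus1\oplus1$. Write $|\pm\ra=(|0\ra\pm|1\ra)/\sqrt2$. Let
$C_1,C_2$ and $D_1,D_2$ project onto
\[
\frac{\cos u\,|0\ra+\sin u\,\chi_0\pm|1\ra}{\sqrt2}\qquad\text{and}\qquad
\frac{\cos v\,|+\ra+\sin v\,\chi_1\pm|-\ra}{\sqrt2}
\]
respectively, and let $C_3,D_3$ be the complementary projections. The family is
split, with $\cH_u=\mathbb C^2\otimes\chi_0$ and
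$\cH_v=\mathbb C^2\otimes\chi_1$. The compressions of $C_1-C_2$ and $C_3$ to
Bob's qubit are $\cos u\,\sigma_x$ and $\sin^2u\,|0\ra\la0|$. Those of $D_1-D_2$
and $D_3$ are $\cos v\,\sigma_z$ and $\sin^2v\,|+\ra\la+|$. Therefore
\[
\la W\ra=2(a+b)+b\cos u+\tfrac a2\sin^2u+a\cos v+\tfrac b2\sin^2v .
\]
At the origin this equals $3\sqrt2$, and the strategy restricts to two qubits.
Using $1-\cos u=\frac12\sin^2u+\frac12(1-\cos u)^2$ we get
\[
3\sqrt2-\la W\ra=3\sqrt2\,(1-\cos t)+\frac{\sin t}{\sqrt2}(\sin^2u-\sin^2v)
+\frac b2(1-\cos u)^2+\frac a2(1-\cos v)^2 .
\]
The leading form is $\Omega(t,u^2,v^2)$ with
$8\sqrt2\,\Omega=24t^2+8t(p-q)+p^2+q^2$. The right side equals $-8$ at
$(1,-4,4)$. Corollary~\ref{cor:split}(1) and~\eqref{eq:dual} give the bound on
$c_k(W)$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The CHSH scenario.} For a Bell functional $B$ the element $c_Q(B)-B$ is
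positive. By (E1) it lies in some $\Sigma_k$, and then $c_k(B)=c_Q(B)$
by~\eqref{eq:dual}.

\emph{Two parties.} If $n=2$ and $(m,d)\ne(2,2)$, the scenario contains
$(2,3,2)$ or $(2,2,3)$. Let $B$ be the image of $-H_{232}$ or $-H_{223}$ under
Lemma~\ref{lem:lift}. By Theorem~\ref{thm:two} and~\eqref{eq:dual},
$c_L(B)=c_Q(B)=0$ and $c_k(B)\ge gk^{-6}$.

\emph{More parties.} If $n\ge3$, the scenario contains $(3,2,2)$. Let $B$ be the
image of $-H_{322}$. Theorem~\ref{thm:three} gives $c_L(B)=c_Q(B)=0$ and
$c_k(B)\ge gk^{-2}$, and Proposition~\ref{prop:upper} gives $c_k(B)=O(k^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebra}]
An inactive party contributes a tensor factor $\mathbb C^d$. This replaces the
algebra by a direct sum of $d$ copies of it and does not affect the property in
question. In the listed cases the property therefore follows from (E1) and (E2).

In any other case, either three parties are active, or two are active and one of
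them has a third measurement or a measurement with a third outcome. The scenario
then contains $(3,2,2)$ or one of the two scenarios of
Proposition~\ref{prop:proto}. By Lemma~\ref{lem:lift}, the image of $H_{322}$ or
$H_0$ is positive and has $\delta_k>0$ for all $k$. It is thus not a sum of
hermitian squares.
\end{proof}

\section{The mechanism: a missing product}\label{sec:mechanism}

This section interprets the bipartite examples and is not used in the proofs.
Up to a nonnegative multiple of $(p-q)^2$, each of the four quadratic forms above
has the shape
\[
at^2+bt(p-q)+c(p^2+q^2)
=a\Bigl(t+\frac b{2a}(p-q)\Bigr)^2+\Bigl(c-\frac{b^2}{4a}\Bigr)(p-q)^2+2c\,pq ,
\]
with $2ac<b^2\le4ac$. Under $p=u^2$, $q=v^2$ the right side is an ordinary sum of
squares. In this respect the examples differ from the doubly-tilted family,
whose limit is the Motzkin polynomial. What a certificate lacks here is the
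single square $(uv)^2$. The parameters $u$ and $v$ are the amplitudes of two rare
events on Bob's side. These events lead to orthogonal subspaces, and no word in
the measurements produces an amplitude that is odd in both.

This also identifies the analogue of the signed witness of~\cite{Pak}. Along a
split family,
\[
\la f^\ast f\ra=\sigma_0+p\,\sigma_u+q\,\sigma_v ,
\]
where the three coefficients are analytic in $p,q$ and remain nonnegative for
negative $p$ or $q$. Continuing to $p<0$ amounts to giving $\cH_u$ a negative
inner product, and it is in such a direction that $\Omega$ becomes negative. The
proofs of positivity rule this direction out by a case distinction on the sign
of an operator of Alice, as in $T_-^2$. That step is available in a
$C^\ast$-algebra, but $\tau_-^2$ is not twice differentiable, and
Theorem~\ref{thm:leading} shows that no polynomial certificate replaces it.

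\section{Discussion}\label{sec:discussion}

\subsection{What remains open}

\emph{The bipartite exponents.} We do not know whether the exponents $6$ and $4$
in the bipartite lower bounds are sharp. The constants $g$ come from a
compactness argument and are not explicit.

\emph{Unequal parties.} For linear functionals, Lemma~\ref{lem:lift} extends our
examples to every scenario containing one of them, but some non-uniform
bipartite scenarios are not covered. The main one gives Alice two binary
measurements and Bob $m\ge3$ binary measurements. By Theorem~\ref{thm:algebra}, a
proof of termination there would have to use the linearity of the functional.

\subsection{Placement}

The theorems of~\cite{Pak,Cha} and (E1) describe the CHSH scenario as one in
which every functional has an exact level and no level serves them all. By
Theorem~\ref{thm:main} it is the only $(n,m,d)$ scenario with $n,m,d\ge2$ of this
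kind. The non-termination found in~\cite{Fanizza} needs neither undecidability
nor large dimension: it occurs for deterministic optima, and in the $(3,2,2)$
scenario, where every functional is optimized on three qubits.

In the CHSH scenario every inequality with a quantum advantage is a
self-test~\cite{Liu} and has a sum-of-squares certificate.
Theorem~\ref{thm:selftest} shows that self-testing no longer guarantees a
certificate once Bob has further measurements. Finally, the factorization theorem
of Klep, Levenson and McCullough~\cite{KLM} assumes strict positivity, and they
cite~\cite{Fanizza} for the need for it. Proposition~\ref{prop:proto} shows that
it is needed already for $\mathbb Z_2^{\ast3}\times\mathbb Z_2^{\ast2}$.

\appendix

\section{Verification of the identities}\label{app:verif}

\emph{Identity~\eqref{eq:identity}.} Since
$(6-s-2f)(3+f)=18-3s-sf-2f^2$, the left side is
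\[
s^2(18-3s-sf-2f^2)+2f(4-5s+s^2)(3+f)-4f(6-s-2f),
\]
which expands to $s^2(18-3s)-s(26-6s+s^2)f+(16-10s)f^2$. Write this as
$e_0(1-f)^2+e_1f(1-f)+e_2f^2$. Then
\[
e_0=s^2(18-3s),\qquad e_1=-26s(1-s)+s^2(16-7s),\qquad e_2=4(4-s)(1-s)^2,
\]
which gives the right side.

\emph{Expansion~\eqref{eq:kappa}.} From
$\sin^2ju=j^2u^2-\frac13j^4u^4+O(u^6)$, the coefficient of $u^2$ is $8+8-16=0$
and that of $u^4$ is $-\frac13(8+32-256)=72$.

\emph{Identity~\eqref{eq:cube}.} With $b^2=1-a^2$, both sides equal
$12a^2-18\sqrt2\,a+18-3\sqrt2/a$.

\end{document}
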